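\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\hY}{\hat Y}
\newcommand{\RG}{\mathrm{RG}}
\newcommand{\PPI}{\mathrm{PPI}}
\newcommand{\EIF}{\mathrm{EIF}}
\newcommand{\MLE}{\mathrm{MLE}}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A Short Proof of the Efficiency Ordering\\ for Noisy LLM-as-a-Judge Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Binary verdicts from a large language model (LLM) judge can be debiased in several ways using a sample of human labels. Chen, Lu, Li, Guo and Li ranked five such methods by asymptotic variance. The efficient influence function (EIF) estimator, the maximum likelihood estimator (MLE) and optimally tuned \texttt{PPI++} are equivalent and efficient. Prediction-powered inference (PPI) comes next, and the Rogan--Gladen (RG) estimator comes last. We give a short proof of the whole result, including the limit laws, the efficiency bound and the case of equality. Each of the five estimators is \emph{exactly} \texttt{PPI++} at some value of the tuning parameter. For RG, that value is the reciprocal of the judge's estimated Youden index. All the variances therefore lie on one parabola, and the ranking reduces to the fact that a difference of two probabilities is at most one.
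\end{abstract}

\section{Introduction}
\label{sec:intro}

An LLM judge can grade many more model outputs than human annotators can, but its mistakes bias the average grade. The usual remedy is to have humans grade a random subsample as well. The analyst then holds a \emph{test set} with judge labels alone and a \emph{calibration set} with both labels, and must decide how to combine them.

Two traditions offer an answer. The first estimates the judge's error rates and inverts them \citep{rogan1978,lee2026}. The second, which includes PPI \citep{ppi} and \texttt{PPI++} \citep{ppipp}, uses the judge label as an auxiliary variable. \citet{chen2026} compared the two. Their main result is that, for binary labels and a judge that is better than chance,
\begin{equation}
\label{eq:chain}
\hat\theta_{\EIF}\;\simeq\;\hat\theta_{\MLE}\;\simeq\;\hat\theta_{\texttt{PPI++}}(\lambda^\star)
\;\prec\;\hat\theta_{\PPI}\;\prec\;\hat\theta_{\RG},
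\end{equation}
and that the first three estimators attain the semiparametric efficiency bound. Here $\simeq$ is first-order equivalence and $\prec$ means smaller asymptotic variance. The last comparison becomes a tie for a perfect judge.

Their proof takes the estimators one at a time. It applies the multivariate delta method twice for RG, inverts a $3\times3$ Fisher information matrix for the MLE, and derives separate limit theorems for PPI, \texttt{PPI++} and the EIF estimator. The resulting formulas are then compared. In the arXiv version, the comparison of PPI with RG rests on a factorization that is reported as verified symbolically, with a nonnegative factor that is not displayed. Later papers cite this work for the variance comparison \citep{lee2026,fiedler2026}, and we know of no other proof of the full chain \eqref{eq:chain}.

Several parts of the picture are older, and we use them. The closed form of the MLE, obtained by conditioning on the fallible label, is due to \citet{tenenbein1970}. PPI and \texttt{PPI++} are versions of the difference and regression estimators of survey sampling \citep{cochran1977,mozer2026}. It is well known that their variance is quadratic in the coefficient, and that estimating the coefficient costs nothing to first order \citep{cochran1977,ppipp}. The efficient influence function is a special case of that of \citet{robins1994}, and \citet{chen2026} related its slope to the optimal tuning parameter. In official statistics, \citet{kloos2021} showed through mean squared error expansions that Tenenbein's type of estimator beats RG; see also \citet{meertens2021}. The choice between regressing the truth on a measurement and inverting the opposite regression is also familiar from linear calibration \citep{krutchkoff1967}.

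In this paper, we prove \eqref{eq:chain} by placing \emph{all} the estimators, RG included, in the \texttt{PPI++} family. Let $\kappa$ be the judge's sensitivity plus specificity minus one. We show that (1) the limiting tuning parameters are $\lambda^\star$ for the first three estimators, $1$ for PPI, and $1/\kappa$ for RG; and (2) the asymptotic variance is a parabola in the tuning parameter, with its minimum at $\lambda^\star$. The ranking is then the statement
\[
\lambda^\star\;<\;1\;\le\;1/\kappa .
\]
The identity for RG is an elementary rearrangement, and our contribution is its use to obtain the ranking. The proof needs one limit theorem. It uses no delta method, no information matrix, and no comparison of variance formulas.

\section{Review of the Estimators in the Binary Setting}
\label{sec:method}

\subsection{Problem setup}

Let $(Y_i,\hY_i)$, $i=1,\dots,N$, be independent copies of $(Y,\hY)\in\{0,1\}^2$, where $Y$ is the human label and $\hY$ is the judge label. Put
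\[
\theta=\E[Y],\qquad p=\E[\hY],\qquad \sigma^2=\theta(1-\theta),\qquad \tau^2=p(1-p),
\]
and assume $\theta,p\in(0,1)$. We wish to estimate $\theta$ from $O_i=(R_i,R_iY_i,\hY_i)$, where $R_i=1$ for the $m$ calibration points and $R_i=0$ for the $n=N-m$ test points.

Fix $\gamma_1\in(0,\infty)$ and let $\pi=1/(1+\gamma_1)$. We cover both sampling schemes that appear in \citet{chen2026}. In the \emph{fixed design}, the $R_i$ are deterministic and $m/N\to\pi$. In the \emph{Bernoulli design}, they are i.i.d.\ $\mathrm{Bern}(\pi)$ and independent of the labels. In both, $n/m\to\gamma_1$ almost surely.

Write $q_y=\Pr(\hY=y\mid Y=y)$ and $\mu(z)=\E[Y\mid\hY=z]$. A function on $\{0,1\}$ is affine, so the two regressions are lines:
\begin{align}
\E[\hY\mid Y]&=1-q_0+\kappa Y, & \kappa&=q_1-(1-q_0), \label{eq:kappa}\\
\E[Y\mid \hY]&=\mu(0)+\beta\hY, & \beta&=\mu(1)-\mu(0). \label{eq:beta}
\end{align}
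The slope $\kappa$ is Youden's index. Each slope is a difference of two probabilities, so $\kappa\le1$ and $\beta\le1$. The two lines also give $\Cov(Y,\hY)=\kappa\sigma^2=\beta\tau^2$.

Let $\bar Y$ and $\bar p$ be the calibration means of $Y$ and $\hY$, and let $\hat p$ be the test mean of $\hY$. Let $\hat q_0,\hat q_1,\hat\kappa,\hat\mu,\hat\beta$ be the values of $q_0,q_1,\kappa,\mu,\beta$ under the empirical distribution of the calibration set. They are consistent by the law of large numbers.

\subsection{Rogan--Gladen estimator}

For $\kappa\ne0$, the RG estimator inverts the fitted version of \eqref{eq:kappa} at $\hat p$:
\begin{equation}
\label{eq:RG}
\hat\theta_{\RG}=\frac{\hat p+\hat q_0-1}{\hat\kappa}.
\end{equation}

\subsection{PPI and \texttt{PPI++}}

We abbreviate the \texttt{PPI++} estimator with tuning parameter $\lambda\in\mathbb R$ as
\begin{equation}
\label{eq:T}
T(\lambda)=\hat\theta_{\texttt{PPI++}}(\lambda)=\bar Y+\lambda(\hat p-\bar p).
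\end{equation}
The PPI estimator is $\hat\theta_{\PPI}=T(1)$.

\subsection{Maximum likelihood and EIF estimators}

The estimator $\hat\theta_{\MLE}$ is the mean of $Y$ under the law on $\{0,1\}^2$ that maximizes
\begin{equation}
\label{eq:lik}
\prod_{i:R_i=1}\Pr(Y_i,\hY_i)\prod_{i:R_i=0}\Pr(\hY_i).
\end{equation}
Equivalently, one maximizes over $(\theta,q_0,q_1)\in[0,1]^3$. The EIF estimator is
\begin{equation}
\label{eq:EIF}
\hat\theta_{\EIF}=\frac1N\sum_{i=1}^N\hat\mu(\hY_i)+\frac1m\sum_{i:R_i=1}\bigl\{Y_i-\hat\mu(\hY_i)\bigr\}.
\end{equation}

Call the sample \emph{nondegenerate} if $n\ge1$ and each of $Y$ and $\hY$ takes both values in the calibration set. For statements about RG, require $\hat\kappa\neq0$ as well. This event has probability tending to one, so the estimators may be defined arbitrarily outside it.

\section{An efficiency lens via a single tuning parameter}
\label{sec:main}

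The estimators come from different principles, but they differ only in the weight they give to the gap $\hat p-\bar p$. The propositions below are proved in Appendix~\ref{app:proofs}.

\begin{proposition}[Exact identities]
\label{prop:exact}
On every nondegenerate sample,
\[
\hat\theta_{\RG}=T(1/\hat\kappa),\qquad
\hat\theta_{\EIF}=\hat\theta_{\MLE}=T(n\hat\beta/N).
\]
\end{proposition}

One limit theorem therefore serves for all of them. Define
\begin{equation}
\label{eq:phi}
\phi_\lambda(O)=\frac{R}{\pi}\bigl\{Y-\theta-\lambda(\hY-p)\bigr\}+\frac{1-R}{1-\pi}\,\lambda(\hY-p),
\qquad
\lambda^\star=(1-\pi)\beta .
\end{equation}

\begin{proposition}[Asymptotic distribution]
\label{prop:clt}
In either design, let $\hat\lambda$ be any statistic that converges in probability to a constant $\lambda$. Then
\[
\sqrt N\bigl\{T(\hat\lambda)-\theta\bigr\}=\frac1{\sqrt N}\sum_{i=1}^N\phi_\lambda(O_i)+o_p(1)
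\;\xrightarrow{d}\;\mathcal N\bigl(0,V(\lambda)\bigr),
\]
where
\begin{equation}
\label{eq:V}
V(\lambda)=\frac{\Var(Y-\lambda\hY)}{\pi}+\frac{\lambda^2\tau^2}{1-\pi}
=V(\lambda^\star)+\frac{\tau^2}{\pi(1-\pi)}\,(\lambda-\lambda^\star)^2 .
\end{equation}
\end{proposition}

The minimum of this parabola is also a lower bound outside the family. As in \citet{chen2026}, efficiency refers to the i.i.d.\ model of the Bernoulli design, in which the only restriction is that $R$ is independent of $(Y,\hY)$.

\begin{proposition}[Efficiency bound]
\label{prop:eff}
The estimators of Proposition~\ref{prop:clt} are regular. The efficient influence function for $\theta$ is
\begin{equation}
\label{eq:phistar}
\phi_{\lambda^\star}(O)=\mu(\hY)-\theta+\frac R\pi\bigl\{Y-\mu(\hY)\bigr\}.
\end{equation}
That is, a regular, asymptotically linear estimator with influence function $\phi$ has $\Var(\phi)\ge V(\lambda^\star)$, with equality only if $\phi=\phi_{\lambda^\star}$ almost surely.
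\end{proposition}

\paragraph{The efficiency ordering.}
These three facts yield the main result of \citet{chen2026}.

\begin{theorem}
\label{thm:main}
Let $\theta,p\in(0,1)$ and $\gamma_1\in(0,\infty)$, and assume $\kappa\ne0$ in statements about RG.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item For each of the estimators, $\sqrt N(\hat\theta-\theta)$ has a centered normal limit. The variances are
\[
V_{\EIF}=V_{\MLE}=V_{\texttt{PPI++}}(\lambda^\star)=V(\lambda^\star),\qquad
V_{\PPI}=V(1),\qquad V_{\RG}=V(1/\kappa).
\]
\item The estimators $\hat\theta_{\EIF}$, $\hat\theta_{\MLE}$ and $\hat\theta_{\texttt{PPI++}}(\lambda^\star)$ differ by $o_p(N^{-1/2})$ and attain the semiparametric efficiency bound.
\item $V_{\EIF}<V_{\PPI}$. If $q_0+q_1>1$, then also $V_{\PPI}\le V_{\RG}$, with equality if and only if $q_0=q_1=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $n\hat\beta/N\to\lambda^\star$ and $1/\hat\kappa\to1/\kappa$ in probability. Parts (i) and (ii) thus follow from Propositions~\ref{prop:exact}--\ref{prop:eff}. By \eqref{eq:V}, $V$ is strictly increasing on $[\lambda^\star,\infty)$. Since $\beta\le1$, we have $\lambda^\star\le1-\pi<1$, so $V(\lambda^\star)<V(1)$. If $0<\kappa\le1$, then $1\le1/\kappa$, so $V(1)\le V(1/\kappa)$. Equality holds exactly when $\kappa=1$, that is, when $q_0=q_1=1$.
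\end{proof}

\paragraph{The variance formulas follow by substitution.}
The ranking did not require the variances in terms of $(\theta,q_0,q_1)$. We record them to confirm that Theorem~\ref{thm:main} concerns the same quantities as the original statement.

\begin{proposition}[Closed forms]
\label{prop:forms}
Let $B=(1-\theta)q_0(1-q_0)+\theta q_1(1-q_1)$. Then $\tau^2=\kappa^2\sigma^2+B$, and
\begin{gather*}
V_{\PPI}=\frac{1+\gamma_1}{\gamma_1}\Bigl[\tau^2+\gamma_1\bigl\{(1-\theta)(1-q_0)+\theta(1-q_1)-(\theta-p)^2\bigr\}\Bigr],\\
V_{\RG}=\frac{1+\gamma_1}{\gamma_1}\cdot\frac{\tau^2+\gamma_1B}{\kappa^2},
\qquad
V_{\EIF}=V_{\MLE}=\frac{\sigma^2}{\tau^2}\,(\tau^2+\gamma_1B).
\end{gather*}
\end{proposition}

The first two formulas are those of \citet[Propositions 2 and 1]{chen2026}. Using $\tau^2=\kappa^2\sigma^2+B$, their expressions for the MLE and the EIF estimator (Propositions 4 and 6 there) both reduce to the third.

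\section{Beyond binary: Where the Hypotheses Are Used}
\label{sec:beyond}

By \eqref{eq:V}, PPI beats RG exactly when $1$ is closer to $\lambda^\star$ than $1/\kappa$ is. This shows that neither hypothesis on the judge can simply be dropped.

\paragraph{A judge that gives scores.}
Keep $Y$ binary and let $\hY\in[0,1]$. Define RG by replacing $\hat q_1$ and $1-\hat q_0$ with the mean scores in the two classes. The identity $\hat\theta_{\RG}=T(1/\hat\kappa)$ and Proposition~\ref{prop:clt} hold with the same proofs, now with $\tau^2=\Var(\hY)$ and $\beta=\Cov(Y,\hY)/\tau^2$. However, $\beta$ can exceed one. For $\hY=Y/2$ we get $1/\kappa=2$ and $\lambda^\star=2(1-\pi)$, so RG beats PPI whenever $\pi<1/4$.

\paragraph{A judge that is worse than chance.}
For $\hY=1-Y$ we get $1/\kappa=-1$ and $\lambda^\star=-(1-\pi)$. Then RG beats PPI for every $\pi$.

\section{Discussion}
\label{sec:discussion}

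The proof explains why the ranking holds. Every method starts from the mean human label and adds a multiple of the gap between the judge's two rates. With a binary judge, the best multiple is less than one. PPI uses one and so overcorrects, even when the judge is perfect. RG uses $1/\kappa$ and overcorrects further, without bound as the judge approaches chance.

Like the original theorem, this conclusion assumes that the test and calibration sets share one distribution. Suppose instead that the prevalence differs between them while $q_0$ and $q_1$ stay fixed. By \eqref{eq:kappa}, the gap $\hat p-\bar p$ then estimates $\kappa$ times the change in prevalence, and $1/\kappa$ is the only constant multiple that gives a consistent estimate of the test prevalence. The larger variance of RG and its robustness to such shifts \citep{lee2026} thus have the same cause.

\appendix

\section{An Additional Result}
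\label{app:extra}

Theorem~\ref{thm:main} does not use this section. The symbolic step in \citet[proof of Proposition 7]{chen2026} serves to show that $B\ge\kappa^2\Var(Y-\hY)$ when $\kappa>0$. A stronger inequality has a one-line proof. Since $q_0\ge\kappa$ and $q_1\ge\kappa$,
\[
B\;\ge\;\kappa\bigl\{(1-\theta)(1-q_0)+\theta(1-q_1)\bigr\}\;=\;\kappa\,\E[(Y-\hY)^2]\;\ge\;\kappa\,\Var(Y-\hY).
\]
Together with $\tau^2\ge\kappa\tau^2$ and Proposition~\ref{prop:forms}, this sharpens the last comparison in Theorem~\ref{thm:main} to
\[
V_{\PPI}\le(q_0+q_1-1)\,V_{\RG}.
\]

\section{Proofs of Propositions}
\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:exact}}

\begin{proof}
Apply \eqref{eq:kappa} and \eqref{eq:beta} to the empirical distribution of the calibration set and take means:
\begin{equation}
\label{eq:means}
\bar p=1-\hat q_0+\hat\kappa\,\bar Y,\qquad \bar Y=\hat\mu(0)+\hat\beta\,\bar p .
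\end{equation}
Let $\tilde p$ be the mean of all $N$ judge labels, so that $\tilde p-\bar p=(n/N)(\hat p-\bar p)$.

\paragraph{Step 1: RG.}
Definition \eqref{eq:RG} says that $\hat p=1-\hat q_0+\hat\kappa\,\hat\theta_{\RG}$. Subtracting the first identity in \eqref{eq:means} gives $\hat p-\bar p=\hat\kappa(\hat\theta_{\RG}-\bar Y)$. Hence $\hat\theta_{\RG}=T(1/\hat\kappa)$.

\paragraph{Step 2: EIF.}
Substituting $\hat\mu(z)=\hat\mu(0)+\hat\beta z$ in \eqref{eq:EIF} gives $\hat\theta_{\EIF}=\bar Y+\hat\beta(\tilde p-\bar p)=T(n\hat\beta/N)$.

\paragraph{Step 3: MLE.}
Following \citet{tenenbein1970}, write \eqref{eq:lik} as
\[
\prod_{i=1}^N\Pr(\hY_i)\prod_{i:R_i=1}\Pr(Y_i\mid\hY_i).
\]
This is a product of three Bernoulli likelihoods in the parameters $p$, $\mu(0)$ and $\mu(1)$, which range freely over $[0,1]$. Its unique maximizer consists of the sample proportions $\tilde p$, $\hat\mu(0)$ and $\hat\mu(1)$. By the second identity in \eqref{eq:means},
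\[
\hat\theta_{\MLE}=\hat\mu(0)+\hat\beta\,\tilde p=\bar Y+\hat\beta(\tilde p-\bar p)=\hat\theta_{\EIF}.\qedhere
\]
\end{proof}

\citet{chen2026} take $(\theta,q_0,q_1)$ in the open cube $(0,1)^3$ and maximize there. For such parameters, all four cells of the calibration table are occupied with probability tending to one. The maximizer in Step 3 then lies in the open cube, so the two definitions agree.

\subsection{Proof of Proposition~\ref{prop:clt}}

\begin{proof}
\textbf{Step 1: Expansion.}
By \eqref{eq:T},
\[
T(\hat\lambda)-\theta
=\frac1m\sum_{i=1}^N R_i(Y_i-\theta)-\frac{\hat\lambda}{m}\sum_{i=1}^N R_i(\hY_i-p)+\frac{\hat\lambda}{n}\sum_{i=1}^N(1-R_i)(\hY_i-p).
\]
Each sum has independent, centered, bounded terms, so it is $O_p(\sqrt N)$. Replacing $\hat\lambda$, $m$ and $n$ in the coefficients by $\lambda$, $N\pi$ and $N(1-\pi)$ therefore changes the right side by $o_p(N^{-1/2})$. The result is $N^{-1}\sum_i\phi_\lambda(O_i)$.

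\paragraph{Step 2: Limit law.}
In the Bernoulli design, $\sum_i\phi_\lambda(O_i)$ is an i.i.d.\ sum, and the two terms of $\phi_\lambda$ have product zero. In the fixed design, it splits into two independent i.i.d.\ sums of lengths $m$ and $n$. In both cases the central limit theorem gives a normal limit whose variance is the first expression in \eqref{eq:V}. Since $\Cov(Y,\hY)=\beta\tau^2$,
\begin{equation}
\label{eq:expand}
V(\lambda)=\frac{\sigma^2-2\lambda\beta\tau^2+\lambda^2\tau^2}{\pi}+\frac{\lambda^2\tau^2}{1-\pi}
=\frac{\sigma^2}{\pi}+\frac{\tau^2}{\pi(1-\pi)}\,(\lambda^2-2\lambda\lambda^\star).
\end{equation}
Completing the square gives the second expression.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:eff}}

We first recall the standard meaning of regularity. A \emph{path} is a smooth family $P_t$ of laws in the model, with common support, such that $P_0$ is the true law. Write $\theta_t,p_t,\pi_t$ for its parameters, $\dot\theta=\partial_t\theta_t|_{t=0}$, and $s=\partial_t\log P_t(O)|_{t=0}$ for its score. An estimator is \emph{regular} if, along every path, the limit law of $\sqrt N(\hat\theta-\theta_{h/\sqrt N})$ under $P_{h/\sqrt N}$ does not depend on $h\in\mathbb R$.

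Suppose that $\hat\theta-\theta=N^{-1}\sum_i\phi(O_i)+o_p(N^{-1/2})$ under $P_0$, with $\E[\phi]=0$. By Le Cam's third lemma \citep[Example 6.7 and Theorem 7.2]{vdv}, the limit law above is $\mathcal N\bigl(h\{\E[\phi s]-\dot\theta\},\Var(\phi)\bigr)$. Such an estimator is therefore regular if and only if
\begin{equation}
\label{eq:regular}
\E[\phi s]=\dot\theta\quad\text{along every path.}
\end{equation}

\begin{proof}
To obtain \eqref{eq:phistar}, substitute $\lambda^\star(\hY-p)=(1-\pi)\{\mu(\hY)-\theta\}$ in \eqref{eq:phi}.

\paragraph{Step 1: Every $\phi_\lambda$ satisfies \eqref{eq:regular}.}
Along any path,
\[
\E_{P_t}[\phi_\lambda]=\frac{\pi_t}{\pi}\bigl\{\theta_t-\theta-\lambda(p_t-p)\bigr\}+\frac{1-\pi_t}{1-\pi}\,\lambda(p_t-p)=\theta_t-\theta+O(t^2).
\]
The left side is a finite sum, and its derivative at $t=0$ is $\E[\phi_\lambda s]$.

\paragraph{Step 2: $\phi_{\lambda^\star}$ is itself a score.}
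Keep $\pi$ fixed. Multiply $\Pr(\hY=z)$ by $1+t\{\mu(z)-\theta\}$, and multiply $\Pr(Y=y\mid\hY=z)$ by $1+t\{y-\mu(z)\}/\pi$. Each factor has mean one under the law it multiplies and is positive for small $|t|$, so this defines a path. The second factor enters the likelihood of $O$ only when $R=1$. The score is therefore \eqref{eq:phistar}.

\paragraph{Step 3: Conclusion.}
Let $\phi$ satisfy \eqref{eq:regular}. Along the path of Step 2, both $\E[\phi\,\phi_{\lambda^\star}]$ and $\E[\phi_{\lambda^\star}^2]$ equal $\dot\theta$. Thus $\phi-\phi_{\lambda^\star}$ is orthogonal to $\phi_{\lambda^\star}$, and
\[
\Var(\phi)=V(\lambda^\star)+\E\bigl[(\phi-\phi_{\lambda^\star})^2\bigr].\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:forms}}

\begin{proof}
We have $B=\E[\Var(\hY\mid Y)]$. Hence \eqref{eq:kappa} gives $\Var(\hY-\kappa Y)=B$ and $\tau^2=\kappa^2\sigma^2+B$. In terms of $\gamma_1$, \eqref{eq:V} reads
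\[
V(\lambda)=\frac{1+\gamma_1}{\gamma_1}\bigl\{\lambda^2\tau^2+\gamma_1\Var(Y-\lambda\hY)\bigr\}.
\]
For PPI, insert $\Var(Y-\hY)=\Pr(Y\ne\hY)-(\theta-p)^2$. For RG, insert $\Var(Y-\hY/\kappa)=B/\kappa^2$. Finally, \eqref{eq:expand} and $\beta\tau^2=\kappa\sigma^2$ give
\[
V(\lambda^\star)=(1+\gamma_1)\sigma^2-\gamma_1\beta^2\tau^2
=\frac{\sigma^2}{\tau^2}\bigl\{\tau^2+\gamma_1(\tau^2-\kappa^2\sigma^2)\bigr\}
=\frac{\sigma^2}{\tau^2}\,(\tau^2+\gamma_1B).\qedhere
\]
\end{proof}

\end{document}
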